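# SHARP DEGREE BOUNDS FOR SOLVING FIXED POINT PROBLEMS AND POLYNOMIAL PSEUDOMONOTONE VARIATIONAL INEQUALITIES WITHOUT WEAK CONTINUITY

Claude

*Autonomous unpublished manuscript*

*Yin and Shahzad proposed a strongly convergent algorithm for fixed point problems and pseudomonotone variational inequalities, assuming a property (WSC) that is weaker than weak sequential continuity. We determine the degrees for which this assumption can be dropped when the operator is a polynomial that is pseudomonotone on the whole Hilbert space. Up to degree three, (WSC) holds automatically and the algorithm converges. In degree four the conclusion itself fails: for every admissible sequence of viscosity parameters, there is a quartic example on a bounded subset of $\ell^2$ whose iterates keep a fixed distance from the solution set. For a suitably chosen sequence, convergence also fails without the fixed point constraint.*

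**Keywords:** Variational inequality, pseudomonotone operator, polynomial operator, demiclosedness, fixed point.

**MSC2020:** 47H05, 47H10, 47H60, 47J25.

## 1. Introduction

Throughout, $H$ is a real Hilbert space and $C\subset H$ is nonempty, closed and convex. Given $\varphi:H\to H$, we write $VI(C,\varphi)$ for the set of points $x\in C$ satisfying

$$\langle\varphi(x),z-x\rangle\ge0,\quad\forall z\in C.\tag{1}$$

Korpelevich's extragradient method [11] and its variants have been extended from monotone to pseudomonotone operators, often together with a fixed point constraint ([5, 10, 15]). In infinite dimensions, the convergence proofs usually impose one of the following conditions on weakly convergent sequences $x_n\rightharpoonup x$:

- (W0): $\varphi(x_n)\to\varphi(x)$;
- (W1): $\varphi(x_n)\rightharpoonup\varphi(x)$;
- (W2): $\|\varphi(x)\|\le\liminf_n\|\varphi(x_n)\|$;
- (W3): if $\liminf_n\|\varphi(x_n)\|=0$, then $\varphi(x)=0$.

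Each condition implies the next. Ceng, Teboulle and Yao [5] assumed (W0), and Vuong [14] relaxed it to (W1). Condition (W2) appears, for instance, in [12]. Condition (W3) is the property (WSC) of Yin and Shahzad [15]. It says that $\varphi$ is demiclosed at zero, which is also a hypothesis in recent work on nonmonotone inclusions [2].

Can this process of weakening continue? We answer the question for polynomial operators that are pseudomonotone on $H$, with $H$ infinite-dimensional.

1. For $k=0,1,2,3$, condition (W$k$) is automatic up to degree $k$ and can fail in degree $k+1$ (Theorem 3.1). In particular, the algorithm of [15] needs no weak continuity assumption for cubic operators (Theorem 3.2).
2. In degree four the algorithm can diverge, whichever admissible parameter sequences are prescribed. The example has a bounded feasible set, a constant anchor and a firmly nonexpansive fixed point map (Theorem 3.3).
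3. The algorithm without a fixed point map can also diverge in degree four, for a specially chosen contraction and parameter sequence (Theorem 3.4).

Thus no condition that can replace (WSC) in the results of [15] is satisfied by all pseudomonotone quartics. We know of no earlier degree threshold of this kind.

Several ingredients have precedents. Lemma 2.4 is a form of the perturbation argument in [14, 15]. For gradients in finite dimensions, Proposition 3.2 is due to Ahmadi, Olshevsky, Parrilo and Tsitsiklis [1]. Proposition 3.4 turns a vector through infinitely many coordinate planes with little loss of norm, an idea found in the examples of Genel and Lindenstrauss [7], Baillon [3] and Hundal [8]. Those examples concern processes without an anchor, and they still converge weakly. Here the iteration is anchored and even weak convergence fails.

## 2. Preliminaries

An operator $\varphi:H\to H$ is called *pseudomonotone* if

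$$\langle\varphi(z),x-z\rangle\ge0\ \Rightarrow\ \langle\varphi(x),x-z\rangle\ge0,\quad\forall x,z\in H.$$

By contraposition, the same implication then holds with both inequalities strict. A monotone operator multiplied by a positive function is pseudomonotone.

We call $\varphi$ a *polynomial of degree at most $m$* if $\varphi(x)=\sum_{j=0}^mF_j(x,\dots,x)$, where each $F_j:H^j\to H$ is bounded and $j$-linear. Such an operator and its derivatives are bounded and Lipschitz on bounded sets.

A map $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. A map $A$ is *firmly nonexpansive* if $\|Ax-Ay\|^2\le\langle Ax-Ay,x-y\rangle$. The metric projection $P_C$ satisfies

$$\langle x-P_Cx,z-P_Cx\rangle\le0,\quad\forall x\in H,\ z\in C.\tag{2}$$

If $\varphi$ is continuous and pseudomonotone, then $VI(C,\varphi)$ is closed and convex, by the Minty lemma [6].

**Lemma 2.1** ([9, 16]). *Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction. Then $Fix(T)$ is closed and convex, and $x_n\rightharpoonup x$, $x_n-Tx_n\to0$ imply $Tx=x$. If $0\le\vartheta\le\gamma\le1$, $x\in C$ and $v=(1-\vartheta)x+\vartheta T[(1-\gamma)x+\gamma Tx]$, then*

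$$\|v-\hat p\|^2\le\|x-\hat p\|^2-\vartheta\gamma(1-2\gamma-\gamma^2L^2)\|x-Tx\|^2,\quad\forall\hat p\in Fix(T).$$

**Lemma 2.2** ([13]). *Let $a_n\ge0$, $t_n\in(0,1)$, $\sum t_n=\infty$ and $a_{n+1}\le(1-t_n)a_n+t_nb_n$. Suppose that $\limsup_i b_{n_i}\le0$ for every subsequence with $\liminf_i(a_{n_i+1}-a_{n_i})\ge0$. Then $a_n\to0$.*

**Lemma 2.3** ([4, Proposition 5.10]). *If $\|x_{n+1}-z\|\le\|x_n-z\|$ for all $n$ and all $z$ in a set with nonempty interior, then $\{x_n\}$ converges strongly.*

**Lemma 2.4.** *Let $\varphi:H\to H$ be continuous and pseudomonotone. Let $S$ be bounded, and suppose $\inf_{v\in S}\langle\varphi(z),v-z\rangle>0$. Then there is $\varepsilon>0$ such that*

$$\langle\varphi(v),v-z\rangle\ge\varepsilon\|\varphi(v)\|\quad\text{whenever }\operatorname{dist}(v,S)\le\varepsilon.$$

*Proof.* For small $\varepsilon$, continuity gives $\langle\varphi(z'),v-z'\rangle>0$ whenever $\|z'-z\|\le\varepsilon$ and $\operatorname{dist}(v,S)\le\varepsilon$. Hence $\langle\varphi(v),v-z'\rangle\ge0$. Minimize over $z'$. □

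## 3. Main results

We first recall the algorithm of [15]. We then prove its convergence up to degree three, and finally construct the examples of degree four.

Let $\varphi:H\to H$ be a pseudomonotone polynomial. Let $T:C\to C$ be an $L$-Lipschitz pseudocontraction with $L\ge1$, and let $\psi:C\to C$ be a $\rho$-contraction. Let $\Phi$ be bounded and linear, with $\langle\Phi x,x\rangle\ge\hat\kappa\|x\|^2$. We assume that $\Omega:=Fix(T)\cap VI(C,\varphi)\ne\emptyset$ and that

- (C1): $0<\underline\vartheta\le\vartheta_n\le\gamma_n\le\overline\gamma<1/(1+\sqrt{1+L^2})$;
- (C2): $\kappa,\varsigma,\varpi\in(0,1)$, $\zeta\in(0,2)$, $\beta>0$ and $\beta\rho<\hat\kappa$;
- (C3): $\alpha_n\in(0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

**Algorithm 3.1** ([15]). *Choose $x_0\in C$ and repeat the following steps for $n\ge0$.*

*Step 1. Put $v_n=(1-\vartheta_n)x_n+\vartheta_nT[(1-\gamma_n)x_n+\gamma_nTx_n]$.*

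*Step 2. Let $\lambda_n$ be the largest of $\kappa,\kappa\varsigma,\kappa\varsigma^2,\dots$ for which $u_n=P_C[v_n-\lambda_n\varphi(v_n)]$ satisfies*

$$\lambda_n\|\varphi(u_n)-\varphi(v_n)\|\le\varpi\|u_n-v_n\|.\tag{3}$$

*Put $d_n=u_n-v_n-\lambda_n\varphi(u_n)$ and*

$$y_n=P_C[v_n+\sigma_nd_n],\qquad\sigma_n=\zeta(1-\varpi)\frac{\|u_n-v_n\|^2}{\|d_n\|^2},$$

*with $\sigma_n=0$ if $u_n=v_n$.*

*Step 3. Put $x_{n+1}=P_C[\alpha_n\beta\psi(x_n)+(I-\alpha_n\Phi)y_n]$.*

**Remark 3.1.** For $T=I$ this is Algorithm 3.2 of [15]. If $\{v_n\}$ is bounded, then these points and all trial points lie in a bounded subset of $C$. If $L'>0$ is a Lipschitz constant of $\varphi$ on that subset, then $\lambda_n\ge\min\{\kappa,\varsigma\varpi/L'\}$.

**Proposition 3.1.** *We have $0\le\sigma_n\le1/2$ and $\|y_n-v_n\|\le2\|u_n-v_n\|$. For $\hat p\in VI(C,\varphi)$,*

$$\|y_n-\hat p\|^2\le\|v_n-\hat p\|^2-(2-\zeta)(1-\varpi)\sigma_n\|u_n-v_n\|^2.\tag{4}$$

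*Proof.* By (2) and (3), $\langle d_n,u_n-v_n\rangle\ge(2-\varpi)\|u_n-v_n\|^2$. Thus $\|d_n\|\ge(2-\varpi)\|u_n-v_n\|$, which gives the first two claims. Pseudomonotonicity, (2) and (3) yield

$$\langle d_n,v_n-\hat p\rangle\le-(1-\varpi)\|u_n-v_n\|^2;$$

see [15, Proposition 3.1]. Expanding $\|v_n+\sigma_nd_n-\hat p\|^2$ gives (4). □

**Proposition 3.2.** *A pseudomonotone polynomial of even degree $m\ge2$ has the form $\varphi(x)=g(x)\xi$, where $\xi\ne0$ and $g$ is an everywhere positive scalar polynomial.*

*Proof.* Let $F\ne0$ be the homogeneous part of degree $m$, and put $P(h)=\langle F(h),h\rangle$.

Suppose that $P\equiv0$. Applying pseudomonotonicity to $tx,ty$ and letting $t\to\infty$, we obtain

$$\langle F(x),y\rangle>0\ \Rightarrow\ \langle F(y),x\rangle\le0.$$

Since $F$ is even, we may replace $x$ by $-x$. Hence the polynomial $\langle F(y),x\rangle$ vanishes on the nonempty open set $\{(x,y):\langle F(x),y\rangle>0\}$. This forces $F=0$, a contradiction.

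So $P$ is nonzero on a dense set. If $P(h)>0$, then $\langle\varphi(x-th),h\rangle>0$ for large $t$, and therefore $\langle\varphi(x),h\rangle>0$. As $P$ is odd, the functionals $\langle\varphi(x),\cdot\rangle$ and $\langle\varphi(0),\cdot\rangle$ have the same nonzero sign on a dense set. They are consequently positive multiples of each other. □

**Proposition 3.3.** *Every pseudomonotone polynomial of degree at most three satisfies (W3).*

*Proof.* Suppose not. After passing to a subsequence, we have $x_n\rightharpoonup x$, $\varphi(x_n)\to0$ and $\varphi(x)\ne0$. For small $t>0$, the point $z=x-t\varphi(x)$ satisfies $\langle\varphi(z),x-z\rangle>0$. After discarding finitely many terms, Lemma 2.4 applies to $S=\operatorname{conv}\{x_n\}$.

Put $\chi(v)=\langle\varphi(v),v-z\rangle$. For $v\in S$, $\|h\|=1$ and $0<t\le\varepsilon$, Lemma 2.4 and Taylor's formula give

$$\varepsilon\|\varphi(v+th)\|\le\chi(v+th)+\chi(v-th)\le2\chi(v)+Mt^2,$$

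$$t\|\varphi'(v)h\|\le\|\varphi(v+th)\|+\|\varphi(v)\|+Mt^2,$$

with $M$ independent of $v,h,t$. Hence, for another constant $M'$,

$$\|\varphi'(v)\|\le M'\big(\|\varphi(v)\|/t+t\big),\qquad v\in S,\ 0<t\le\varepsilon.\tag{5}$$

Write $\varphi(v)=\Lambda(v,v,v)$, where $\Lambda$ is symmetric, continuous and affine in each variable. Then $\Lambda(v,v,w)=\varphi(v)+\frac13\varphi'(v)(w-v)$. By (5),

$$\sup_{w\in S}\|\Lambda(v,v,w)\|\to0\quad\text{as }\|\varphi(v)\|\to0,\ v\in S.\tag{6}$$

Let $m_{ij}=(x_i+x_j)/2\in S$. Applying (6) to $x_i$ and $x_j$, we get

$$8\varphi(m_{ij})=\varphi(x_i)+3\Lambda(x_i,x_i,x_j)+3\Lambda(x_j,x_j,x_i)+\varphi(x_j)\to0$$

as $i,j\to\infty$. So (6) also applies to $m_{ij}$, and

$$2\Lambda(x_i,x_j,w)=4\Lambda(m_{ij},m_{ij},w)-\Lambda(x_i,x_i,w)-\Lambda(x_j,x_j,w)\to0$$

uniformly in $w\in S$. Thus, for any $\varepsilon'>0$, we have $\|\Lambda(x_i,x_j,x_k)\|\le\varepsilon'$ for all large $i,j,k$. Continuous affine maps are weakly continuous, so we may take weak limits in $k$, $j$ and $i$ successively. This gives $\|\varphi(x)\|\le\varepsilon'$ for every $\varepsilon'>0$, a contradiction. □

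**Theorem 3.1.** *Let $H$ be infinite-dimensional and $k\in\{0,1,2,3\}$. Every pseudomonotone polynomial on $H$ of degree at most $k$ satisfies (W$k$), and some pseudomonotone polynomial of degree $k+1$ does not.*

*Proof.* The positive assertion is clear for $k=0,1$, and for $k=3$ it is Proposition 3.3. A positive quadratic polynomial is convex, hence weakly lower semicontinuous. So Proposition 3.2 settles $k=2$.

For the negative assertions, let $e_0,e_1,\dots$ be orthonormal.

- The identity violates (W0) along $\{e_n\}$.
- The operator $(1+\|x\|^2)e_0$ violates (W1) along $\{e_n\}$.
- The monotone operator $\|x\|^2x-e_0$ violates (W2). Its squared norm is $40/64$ at $(e_0+e_n)/2$ and $49/64$ at $e_0/2$.
- Put $g(x)=\big(1-\sum_j\langle x,e_j\rangle^2\big)^2+\sum_j2^{-j}\langle x,e_j\rangle^2>0$. Then $g(x)e_0$ violates (W3) along $\{e_n\}$. □

For bounded $C$, the next result amounts to combining Proposition 3.3 with [15, Theorem 3.1]. We include a proof that covers unbounded $C$ as well.

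**Theorem 3.2.** *Under the assumptions of this section, if $\deg\varphi\le3$, then the sequence generated by Algorithm 3.1 converges strongly to the point $q=P_\Omega(I-\Phi+\beta\psi)q$.*

*Proof.* The point $q$ exists and is unique because $\Phi-\beta\psi$ is Lipschitz and strongly monotone. Put $w=\beta\psi(q)-\Phi q$, fix $\kappa'\in(\beta\rho,\hat\kappa)$, and let $c=\kappa'-\beta\rho$.

For large $n$ we have $\|I-\alpha_n\Phi\|\le1-\kappa'\alpha_n$. Also $\|y_n-q\|\le\|v_n-q\|\le\|x_n-q\|$, by Lemma 2.1 and (4). So the point projected in Step 3 lies within $(1-c\alpha_n)\|x_n-q\|$ of $q+\alpha_nw$. It follows that the iterates are bounded and, by (2), that

$$\|x_{n+1}-q\|^2\le(1-c\alpha_n)\|x_n-q\|^2+2\alpha_n\langle w,x_{n+1}-q\rangle.\tag{7}$$

Moreover, $x_{n+1}-y_n\to0$.

Consider a subsequence along which $\liminf(\|x_{n+1}-q\|^2-\|x_n-q\|^2)\ge0$. Along it, Lemma 2.1, (4) and the boundedness of $\{d_n\}$ give $x_n-Tx_n\to0$ and $u_n-v_n\to0$. Consequently $v_n-x_n\to0$ and $x_{n+1}-x_n\to0$.

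Let $x$ be the weak limit of a further subsequence. Then $x\in Fix(T)$. By (2) and Remark 3.1,

$$\limsup\langle\varphi(v_n),v_n-z\rangle\le0,\quad\forall z\in C.$$

Suppose $x\notin VI(C,\varphi)$. By continuity, some $z\in C$ close to $x$ satisfies $\langle\varphi(z),x-z\rangle>0$. Lemma 2.4 then gives $\varphi(v_n)\to0$. Proposition 3.3 yields $\varphi(x)=0$, a contradiction.

Thus $x\in\Omega$, and so $\langle w,x-q\rangle\le0$. Lemma 2.2 applied to (7) completes the proof. □

Next, we prepare the examples. Let $Y=\ell^2$ have orthonormal basis $e_0,e_1,\dots$. Write its points as $p=ce_0+b$, where $b=\sum_{k\ge1}b_ke_k\in E:=e_0^\perp$. Put $\eta=1/16$ and

$$z_0=10e_0,\qquad z_1=5e_0+5e_1,\qquad z_2=-e_0+2e_1.$$

Choose integers $m_k\ge2$ with $\prod_{k\ge1}\cos^{m_k}\frac{\pi}{2m_k}\ge\frac34$. Define $z_3,z_4,\dots$ by keeping $c=-1$ and projecting $b$ successively onto the rays spanned by

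$$\cos\tfrac{l\pi}{2m_k}\,e_k+\sin\tfrac{l\pi}{2m_k}\,e_{k+1},\qquad l=1,\dots,m_k,$$

first for $k=1$, then for $k=2$, and so on.

Let $\nu_j$ be the unit vector in the direction of $z_j-z_{j+1}$. Then $\nu_0$ and $\nu_1$ are positive multiples of $e_0-e_1$ and $2e_0+e_1$. The remaining $\nu_j$ are the vectors $\sin\frac{l\pi}{2m_k}e_k-\cos\frac{l\pi}{2m_k}e_{k+1}$. Hence

$$\langle z_{j+1},\nu_j\rangle=0,\qquad\langle z_i,\nu_j\rangle\le0\quad(i>j).\tag{8}$$

Put $\Gamma_i=\bigcup_{j\ge i}[z_j,z_{j+1}]$ and $j_*=2+m_1$. All points of $\Gamma_0$ have norm at most $10$, and all its edges have length at most $10$. On $\Gamma_2$ we have $c=-1$ and $3/2\le\|b\|\le2$. On $\Gamma_{j_*}$ we also have $b_1=0$.

For positive numbers with $\sum a_j\le1/2$ and $\omega_k\le1/2$, define

$$A_jp=a_j\max\{\langle p,\nu_j\rangle,0\}\nu_j,\qquad Q(p)=\sum_{k\ge1}\omega_kb_k^2,$$

$$Bp=\sum_{j\ge2}A_jp+\sum_{k\ge1}\omega_kb_ke_k,\qquad A=A_0+A_1+B.$$

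Both $A$ and $B$ are positively homogeneous. They are firmly nonexpansive, being convex combinations of such maps. The operator $B$ depends only on $b$ and takes values in $E$. Furthermore,

$$\langle Ap,e_0\rangle\ge0,\qquad\langle Ap,p\rangle\ge\max\{Q(p),\|Ap\|^2\},\qquad A^{-1}(0)=\{ce_0:c\le0\}.\tag{9}$$

An *$A$-step of duration $\theta$* is a map of one of the forms

$$J=(1-\vartheta)I+\vartheta(I-\mu A)(I-\gamma\mu A),\qquad\theta=2\vartheta\mu,\tag{10}$$

$$J=(1-\sigma)I+\sigma(I+\mu A)^{-1},\qquad\theta=\sigma\mu,\tag{11}$$

where $\vartheta,\gamma\in[0,1/2]$ and $\sigma,\mu\in[0,1]$. We define $B$-steps in the same way. All these maps are nonexpansive and positively homogeneous, and have duration at most $1$.

A map of the form (10) satisfies

$$\|Jp-p\|\le\mu\|Ap\|,\qquad\|p\|^2-\|Jp\|^2\ge\tfrac14\vartheta\gamma\mu\,Q(Jp).\tag{12}$$

The first inequality holds because $A$ is $1$-Lipschitz. For the second, (9) gives

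$$\|Jp\|^2\le(1-\vartheta)\|p\|^2+\vartheta\|p-\gamma\mu Ap\|^2\le\|p\|^2-\vartheta\gamma\mu\langle Ap,p\rangle,$$

while $Q(Jp)^{1/2}\le Q(p)^{1/2}+\|Ap\|\le2\langle Ap,p\rangle^{1/2}$.

**Proposition 3.4.** *The numbers $a_j,\omega_k$ and a constant $\Theta_*$ can be chosen so that the following hold.*

*(i) Any sequence of $A$-steps started at $z_i$ stays within $\eta$ of $\Gamma_i$. For $i\ge2$, the same is true of $B$-steps.*

*(ii) Any sequence of $A$-steps started at $z_0$ stays within $\eta$ of $\Gamma_{j_*}$ once its total duration is at least $\Theta_*$.*

*Proof.* Choose $\ell_j>0$ with $10\sum e^{-\ell_j}\le\eta/2$. Put $\Theta_j=2\ell_j/a_j+1$ and $\varepsilon_j=\sup_{p\in[z_j,z_{j+1}]}\|Ap-A_jp\|$. Choose the $a_i$ successively so small that

$$10\sum_i a_i\sum_{j<i}\Theta_j\le\eta/4.$$

By (8), the operators $A_i$ with $i<j$ vanish on the $j$th edge. Each coordinate $b_k$ is nonzero on only finitely many edges. We can therefore choose the $\omega_k$ so small that $\sum\Theta_j\varepsilon_j\le\eta/2$.

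Given a step $J$ of duration $\theta$, let $J^{(j)}$ be the same map with $A_j$ in place of $A$. By (8), $J^{(j)}$ maps the $j$th edge into itself and multiplies the distance to $z_{j+1}$ by at most $1-\theta a_j/2$. For $p$ on this edge,

$$\|Jp-J^{(j)}p\|\le\theta\varepsilon_j.$$

For (10), this holds because $I-\mu A$ is nonexpansive and $(I-\gamma\mu A_j)p$ lies on the edge. For (11), the point $p'=(I+\mu A_j)^{-1}p$ lies on the edge, and $\|(I+\mu A)^{-1}p-p'\|\le\mu\|Ap'-A_jp'\|$.

Now start a comparison sequence at $z_i$. On the $j$th edge, apply the maps $J^{(j)}$ until the duration spent there first reaches $2\ell_j/a_j$. Then move the point to $z_{j+1}$. The duration on this edge is at most $\Theta_j$, and the final move has length at most $10e^{-\ell_j}$.

By nonexpansiveness, the true sequence stays within $\sum_j(\Theta_j\varepsilon_j+10e^{-\ell_j})\le\eta$ of the comparison sequence. This proves (i) for $A$, and (ii) with $\Theta_*=\sum_{j<j_*}\Theta_j$. Since $B=A$ on $\Gamma_2$, the same argument applies to $B$. □

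We fix these choices from now on.

**Theorem 3.3.** *Fix $\underline\vartheta,\kappa,\varsigma,\varpi,\zeta$ as in (C1) and (C2). In $H=\mathbb R\times\ell^2$ there exist a bounded closed convex set $C$, a firmly nonexpansive map $T:C\to C$, points $\bar u,x_0\in C$, a number $\alpha^*>0$, and pseudomonotone quartics $\varphi_\delta$ $(0<\delta<1)$ with $\Omega\ne\emptyset$, having the following property.*

*Take $\Phi=I$, $\beta=1$, $\psi\equiv\bar u$, and any sequences satisfying (C1) and (C3). Let $N\ge0$ be such that $\alpha_n\le\alpha^*$ for $n\ge N$, and let*

$$\delta\le10^{-5}\prod_{n<N}(1-\alpha_n).\tag{13}$$

*Then the sequence generated by Algorithm 3.1 for $\varphi_\delta$ does not converge weakly, and*

$$\operatorname{dist}(x_n,\Omega)\ge1/4,\quad\forall n\ge0.$$

*The same holds for a family of pseudomonotone polynomials of degree five that vanish on $\Omega$.*

In particular, one quartic works for all admissible sequences with $\sup\alpha_n\le\alpha^*$.

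The idea is that a quadric, on which $\varphi_\delta$ is very small, acts as a barrier while the anchor pulls the iterates away from $\Omega$. The barrier disappears when $b$ has decayed. The iterates then fall, and $T$ converts their displacement into a new component $b$, which restores the barrier.

*Proof.* **The data.** Write $x=(s,p)$ with $p=ce_0+b$, and regard $s,p,c,b$ as functions of $x$. Put

$$K=10^{-5},\qquad R=20/K,\qquad\xi=(1,-Ke_0),$$

$$h=\langle\xi,x\rangle=s-Kc,\qquad t=c+Ks,\qquad w=c+\tfrac12.$$

With $\mu\in(0,1]$ to be chosen below, define

$$C=\{x:h(x)\ge0,\ \|x\|\le R\},\qquad T(s,p)=(s,p-\mu Ap),$$

$$\bar u=\big(\tfrac{21}{2K},-\tfrac12e_0\big),\qquad x_0=(0,z_{j_*}).$$

The map $T$ is firmly nonexpansive and fixes $0$. By (9) it does not increase $c$, so $T(C)\subset C$. Finally, set

$$r=\delta^2+100w^2-\|b\|^2,\qquad g=r^2+\tfrac14\underline\vartheta^2\mu\,Q(b),\qquad\varphi_\delta=G\xi,$$

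where $G=g$ in the quartic case and $G=gh/(2R)$ in the quintic case.

The polynomial $g$ is positive everywhere, since $Q(b)=0$ implies $r\ge\delta^2$. The operators $x\mapsto\xi$ and $x\mapsto h(x)\xi$ are monotone, so $\varphi_\delta$ is pseudomonotone on $H$. In both cases $VI(C,\varphi_\delta)=\{x\in C:h(x)=0\}$. By (9), $0\in\Omega$ and

$$b=0,\quad c\le0,\quad t\le0\qquad\text{on }\Omega.\tag{14}$$

**The three steps.** Step 1 preserves $s$ and applies to $p$ a map $J_n$ of the form (10). It does not decrease $h$, and it moves the point by at most $\mu R$.

Step 3 multiplies $w$, $b$ and $t-10$ by $1-\alpha_n$. It moves the point by at most $2R\alpha_n$.

For Step 2, note that for $v\in C$ and $a\ge0$,

$$P_C[v-a\xi]=v-\min\{a,h(v)/\|\xi\|^2\}\xi.$$

Indeed, this point is the projection onto $\{h\ge0\}$, and its norm is at most $\|v\|$. Put $k_n=\min\{\lambda_nG(v_n),h(v_n)/\|\xi\|^2\}$. Then $u_n=v_n-k_n\xi$ and $y_n=v_n-\tau_n\xi$, where

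$$\tau_n=\min\Big\{\frac{\zeta(1-\varpi)k_n^2}{k_n+\lambda_nG(u_n)},\ \frac{h(v_n)}{\|\xi\|^2}\Big\},$$

with $\tau_n=0$ if $k_n=0$. So Step 2 lowers $s$ by $\tau_n$, raises $c$ by $K\tau_n$, and preserves $b$ and $t$. Since $0\le G\le g$ on $C$,

$$0\le\tau_n\le2g(v_n).\tag{15}$$

The supremum and the Lipschitz constant of $G$ on $C$ are bounded independently of $\mu$ and $\delta$. Also $G\ge g/(2R)$ where $h\ge1$. By Remark 3.1, for each $a>0$ there is $\tau_*(a)>0$, independent of $\mu$ and $\delta$, such that

$$h(v_n)\ge1,\ g(v_n)\ge a\quad\Rightarrow\quad\tau_n\ge\tau_*(a).\tag{16}$$

Choose an integer $N_0>(2R+1)/\tau_*(1)$, and then put

$$\mu=\frac K{2RN_0},\qquad N_1=\Big\lceil\frac{\Theta_*}{2\underline\vartheta\mu}\Big\rceil,\qquad\alpha^*=\frac K{4R(N_0+N_1)}.$$

Call a point *quiet* if $c\le-1/4$, $|b_1|\le1/8$ and $\|b\|\le3$. For a quiet point, $A_0$ and $A_1$ vanish both at $p$ and at $p-\gamma_n\mu Ap$. There $J_n$ agrees with the corresponding $B$-step, which preserves $c$ and acts on $b$ alone.

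Call an index $n_0$ *good* if there is an orbit $\bar p_{n+1}=J_n\bar p_n$ $(n\ge n_0)$ that stays within $\eta$ of $\Gamma_{j_*}$ and satisfies $\|p(x_{n_0})-\bar p_{n_0}\|\le\eta$. Such an orbit consists of quiet points. The index $0$ is good by Proposition 3.4(i). We show in four phases that every good index is followed by another.

**Phase 1: the barrier holds.** Let $n_0$ be good, put $\Pi_n=\prod_{n_0\le i<n}(1-\alpha_i)$, and let $n_1$ be the first index with $\Pi_{n_1}<\delta$. It exists by (C3), and $n_1>N$ by (13). We claim that for $n_0\le n\le n_1$,

$$-1\le w(x_n)<0,\qquad r(x_n)\ge0,\qquad\|b(x_n)/\Pi_n-b(\bar p_n)\|\le\eta.\tag{17}$$

At $n_0$ we have $-5/8\le w\le-3/8$ and $\|b\|\le3$, so (17) holds. Note that (17) implies that $x_n$ is quiet and that $\Pi_n\le\|b(x_n)\|\le3\Pi_n$.

Assume (17) for some $n<n_1$. Homogeneity and nonexpansiveness of the $B$-step give

$$\|b(v_n)/\Pi_n-b(\bar p_{n+1})\|\le\eta.$$

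Hence $\|b(v_n)\|\ge\Pi_n\ge\delta$. Writing $w=w(v_n)=w(x_n)$ and using (12), we get

$$\tfrac14\underline\vartheta^2\mu\,Q(b(v_n))\le r(v_n)\le100w^2\le100.$$

Thus $g(v_n)\le101r(v_n)$. By (15),

$$K\tau_n\le r(v_n)/200\le|w|/2.$$

It follows that $-1\le w(y_n)<0$ and $r(y_n)\ge r(v_n)-200K\tau_n\ge0$. Step 3 multiplies $w$ and $b$ by $1-\alpha_n$, so

$$r(x_{n+1})=\delta^2+(1-\alpha_n)^2\big(r(y_n)-\delta^2\big)\ge0.$$

This proves (17) for $n+1$.

**Phase 2: the barrier disappears.** Let $n_2>n_1$ be the first subsequent index with $c(x_{n_2})>-1/4$. By induction, all iterates from $n_0$ to $n_2-1$ are quiet, and

$$\|b(x_n)\|\le3\Pi_n,\qquad|t(x_n)-10|\le32\Pi_n\qquad(n_0\le n\le n_2).\tag{18}$$

Here we used $|t(x_{n_0})|\le2+KR=22$. For $n_1\le n<n_2$ we therefore have $Ks=t-c\ge9$, and so

$$h(x_n)\ge9/K.\tag{19}$$

Suppose that $n_2$ were infinite. Then $b(v_n)\to0$, and $g(v_n)\ge\delta^4/4$ for large $n$. By (16),

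$$c(x_{n+1})\ge c(x_n)+K\tau_*(\delta^4/4)-2R\alpha_n.$$

This contradicts the boundedness of $C$. Hence $n_2<\infty$.

**Phase 3: the fall.** During the next $N_0$ iterations, Steps 1 and 3 cause a total displacement of at most $N_0(\mu R+2R\alpha^*)\le K$. Step 2 preserves $b,t$ and does not decrease $c$. By (18) and $\delta\le K$, throughout these iterations

$$c\ge-0.3,\qquad\|b\|\le4K,\qquad|t-10|\le34K.\tag{20}$$

In particular, $g(v_n)\ge1$. If $h(x_n)\ge1$ in all of them, then (16) shows that $s$ drops by at least $N_0\tau_*(1)-K>2R$, which is impossible. So $h(x_{n_3})<1$ for some $n_3\in[n_2,n_2+N_0)$. At this index $|s|\le1+KR=21$, and (20) gives

$$\|p(x_{n_3})-z_0\|\le|t-10|+K|s|+\|b\|\le59K.$$

**Phase 4: the barrier is restored.** Put $n_4=n_3+N_1$. Between $n_3$ and $n_4$, Step 3 causes a total displacement of at most $K$. Since $s\ge Kc\ge-20$ on $C$, we have $\sum_{n_3\le n<n_4}\tau_n\le42$.

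Let $\tilde p_{n_3}=z_0$ and $\tilde p_{n+1}=J_n\tilde p_n$. By nonexpansiveness,

$$\|p(x_n)-\tilde p_n\|\le59K+42K+K<\eta\qquad(n_3\le n\le n_4).\tag{21}$$

Proposition 3.4(ii) and the choice of $N_1$ show that $n_4$ is good.

**Conclusion.** The four phases repeat indefinitely. The continuous linear functional $h$ is at least $9/K$ at each $x_{n_1}$ and less than $1$ at each $x_{n_3}$. So $\{x_n\}$ does not converge weakly.

For $n_0\le n\le n_2$, either $\Pi_n\ge1/4$, in which case $\|b(x_n)\|\ge1/4$, or $t(x_n)\ge2$ by (18). For $n_2\le n\le n_3$, (20) gives $t(x_n)\ge9$. For $n_3\le n\le n_4$, (21) and Proposition 3.4(i) place $p(x_n)$ within $2\eta$ of $\Gamma_0$, so $c(x_n)\ge4$ or $\|b(x_n)\|\ge1$. In every case, (14) gives $\operatorname{dist}(x_n,\Omega)\ge1/4$. □

We now remove the fixed point constraint. The boundary of $C$ takes over the role of $T$.

**Theorem 3.4.** *Fix $\kappa,\varsigma,\varpi,\zeta$ as in (C2), and take $T=I$, $\Phi=I$, $\beta=1$. In a separable Hilbert space there exist a bounded closed convex set $C$, a pseudomonotone quartic $\varphi$ with $VI(C,\varphi)=\{0\}$, a $\frac14$-contraction $\psi:C\to C$, a point $x_0\in C$ and a sequence satisfying (C3), for which Algorithm 3.1 does not converge weakly.*

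*Proof.* **The data.** Let $H=\mathbb R\times E$, with points $x=(h,b)$, and let $\xi=(1,0)$. The function $f(b)=\frac12\langle Bb,b\rangle$ is convex, has gradient $B$, and satisfies $Q(b)\le2f(b)\le\|b\|^2$. Put

$$C=\{x:h\ge f(b),\ \|x\|\le4\},\qquad\delta=10^{-2},\qquad M=35/\delta,$$

$$l=2-b_1,\qquad b'=b-b_1e_1,\qquad r=\|b'\|^2-\delta^2-l^2/4,$$

$$\varphi(x)=\varepsilon\big(r^2+Q(b')\big)\xi,\qquad\psi(x)=\Big(3,\Big(2+\frac{4\delta^2}{\max\{l,4\delta\}}\Big)e_1\Big).$$

The coefficient of $\xi$ is positive everywhere. Hence $\varphi$ is pseudomonotone, and $VI(C,\varphi)$ is the set of minimizers of $h$ on $C$, namely $\{0\}$. The map $\psi$ is a $\frac14$-contraction of $C$ into itself.

Choose $\varepsilon>0$ so small that $24\varepsilon M^2\le1$, that $\|\varphi\|\le1$ on $C$, and that $\varphi$ is $\varpi$-Lipschitz on $C$. Then $\lambda_n=\kappa$. By Proposition 3.1, Step 2 defines a continuous map $y_n=S(x_n)$.

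**Properties of $S$.** For $v\in C$ and $a\in[0,1]$, let $v^+$ be the projection of $v-a\xi$ onto the epigraph of $f$. For $z$ in this epigraph, (2) gives

$$\|v^+-z\|^2+\|v^+-v\|^2\le\|v-z\|^2-2a\big(h(v^+)-h(z)\big).\tag{22}$$

Taking $z=0$ shows that $\|v^+\|\le\|v\|$, so $v^+=P_C[v-a\xi]$. Taking $z=v$ gives $h(v^+)\le h(v)$ and $\|v^+-v\|^2\le h(v)$.

The normal cone of the epigraph gives $v-a\xi-v^+=\mu(-1,Bb(v^+))$ for some $\mu\ge0$. Its first coordinate shows that $\mu\le a$. Its second shows that $b(v^+)=(I+\mu B)^{-1}b(v)$.

Now $y_n=P_C[(1-\sigma_n)x_n+\sigma_nu_n-\sigma_n\kappa\varphi(u_n)]$. Therefore $S$ increases neither $h$ nor the norm, and it changes $b$ by two $B$-steps of the form (11). By Proposition 3.1,

$$\|Sx-x\|\le2\min\{\sqrt{h(x)},\|\varphi(x)\|\}.\tag{23}$$

Let $U=\{x\in C:\|b-2e_1\|<\eta\}$. Applying the same $B$-steps to $z_2$ and using Proposition 3.4(i), we obtain

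$$\|S^nx\|\ge3/2-2\eta=11/8,\qquad x\in U,\ n\ge0.\tag{24}$$

We also claim that $h(S^nx)\to0$ for every $x\in C$. Suppose that it decreases to $h_\infty>0$. By (4), $u_n-v_n\to0$ along the orbit $v_n=S^nx$. By (22), the distances from $v_n$ to all points of $\{z\in C:h(z)\le h_\infty/2\}$ are then nonincreasing from some index on. This set has nonempty interior, so $\{v_n\}$ converges strongly by Lemma 2.3. Its limit solves (1), and hence equals $0$, a contradiction.

**A descent block.** We temporarily allow $\alpha_n=0$. Start at any point of $U$, and fix a small $\alpha>0$. For $0<\alpha'\le\alpha$, set $\alpha_n=\alpha'$ if $h(y_n)\le\alpha'$, and $\alpha_n=0$ otherwise. By the claim, the value $\alpha'$ is used infinitely often.

After its first use, $h\le4\alpha'$ at all times. Hence $Q(b)\le8\alpha'$ and $b_1=O(\sqrt{\alpha'})$. By (23), each iteration then moves the point by $O(\sqrt{\alpha'})$. The implied constants do not depend on $n$ or $\alpha'$.

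Whenever $\alpha_n=\alpha'$, we have $\langle y_n,\psi(x_n)\rangle=O(\sqrt{\alpha'})$. If also $\|x_n\|\ge1$ and $\alpha'$ is small, then

$$\|x_{n+1}\|^2\le(1-\alpha')^2\|x_n\|^2+O(\alpha'^{3/2})\le\|x_n\|^2-\alpha'.$$

The other iterations do not increase the norm. So there is a first index with $\|x_n\|^2\le1+\delta^2$, and we stop there. By (24) and the bound on the moves, $\|x_n\|^2=1+\delta^2+O(\sqrt{\alpha'})$, which gives $r(x_n)=O(\sqrt{\alpha'})$.

Put $\Delta=|r|+Q(b')^{1/2}$. For sufficiently small $\alpha'$, the point reached satisfies

$$\Delta\le\alpha,\qquad1<l<3.\tag{25}$$

**A return block.** From this point on, use $\alpha_n=\alpha$ until $l<4\delta$. For $l\ge4\delta$, the map $x\mapsto x+\alpha(\psi(x)-x)$ sends

$$b'\mapsto(1-\alpha)b',\qquad l\mapsto l-\alpha(l+4\delta^2/l),$$

$$r\mapsto(1-2\alpha)r+\alpha^2\Big(\|b'\|^2-\tfrac14(l+4\delta^2/l)^2\Big).$$

It therefore increases $\Delta$ by at most $16\alpha^2$. While $\Delta(x_n)\le M\alpha$, (23) shows that $x_{n+1}$ differs from this image of $x_n$ by at most $2\varepsilon M^2\alpha^2\le\alpha^2/12$.

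The function $\Delta$ is $12$-Lipschitz on $C$. So, for small $\alpha$, each such iteration increases $\Delta$ by at most $17\alpha^2$ and lowers $l$ by an amount between $3\delta\alpha$ and $8\alpha$. By induction, the block ends within $2/(\delta\alpha)$ iterations, and $\Delta\le\alpha+34\alpha/\delta\le M\alpha$ throughout. Its parameters sum to at least $(1-4\delta)/8>1/10$.

At the end, for small $\alpha$, we have $|l|<4\delta$ and $\|b'\|^2\le5\delta^2+M\alpha\le9\delta^2$. Thus $\|b-2e_1\|<5\delta<\eta$, and the point is back in $U$.

**Conclusion.** From any point of $U$ and for every small $\alpha$, we have found finitely many parameters in $[0,\alpha]$, with sum greater than $1/10$, that lead through $\{l>1\}$ and back to $U$. Both sets are relatively open in $C$, and the iteration is continuous. So the zero parameters can be replaced by small positive ones.

Start at $x_0=(3,2e_1)\in U$ and concatenate such finite lists, with $\alpha\to0$. The resulting sequence satisfies (C3). We have $l(x_n)>1$ infinitely often and $|l(x_n)|<\eta$ infinitely often. Hence $\{x_n\}$ does not converge weakly. □

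**Remark 3.2.** In both examples $C$ is bounded, so $\varphi$ is Lipschitz on $C$. Property (WSC) is thus the only hypothesis of [15, Theorem 3.1 and Corollary 3.1] that has been given up. In Theorem 3.4 the sequence $\{\alpha_n\}$ is part of the construction. We do not decide whether a quartic example with $T=I$ exists for every prescribed sequence.

**Corollary 3.1.** *Let $H=\ell^2$. Algorithm 3.1 converges strongly for all data satisfying the assumptions of this section with $\deg\varphi\le m$ if and only if $m\le3$. The same holds when only $T=I$ is allowed. If $T$ is arbitrary and $\varphi$ is required to have a zero, the exact bound is $m\le4$.*

*Proof.* Combine Theorems 3.2, 3.3 and 3.4. For the last assertion, Proposition 3.2 shows that a pseudomonotone polynomial of degree four has no zero, and Theorem 3.3 supplies the example of degree five. □

## REFERENCES

[1] A.A. Ahmadi, A. Olshevsky, P.A. Parrilo and J.N. Tsitsiklis, *NP-hardness of deciding convexity of quartic polynomials and related problems*, Math. Program., **137** (2013), 453–476.

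[2] J.H. Alcantara, *Degenerate preconditioned proximal point algorithms as forward methods for nonmonotone inclusions*, arXiv:2611.20523 (2026).

[3] J.-B. Baillon, *Un exemple concernant le comportement asymptotique de la solution du problème $du/dt+\partial\varphi(u)\ni0$*, J. Funct. Anal., **28** (1978), 369–376.

[4] H.H. Bauschke and P.L. Combettes, Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd ed., Springer, Cham, 2017.

[5] L.C. Ceng, M. Teboulle and J.C. Yao, *Weak convergence of an iterative method for pseudomonotone variational inequalities and fixed-point problems*, J. Optim. Theory Appl., **146** (2010), 19–31.

[6] R.W. Cottle and J.C. Yao, *Pseudomonotone complementarity problems in Hilbert space*, J. Optim. Theory Appl., **75** (1992), 281–295.

[7] A. Genel and J. Lindenstrauss, *An example concerning fixed points*, Israel J. Math., **22** (1975), 81–86.

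[8] H.S. Hundal, *An alternating projection that does not converge in norm*, Nonlinear Anal., **57** (2004), 35–61.

[9] S. Ishikawa, *Fixed points by a new iteration method*, Proc. Amer. Math. Soc., **44** (1974), 147–150.

[10] L.O. Jolaoso and M. Aphane, *Strong convergence inertial projection and contraction method with self adaptive stepsize for pseudomonotone variational inequalities and fixed point problems*, J. Inequal. Appl., **2020** (2020), DOI: 10.1186/s13660-020-02536-0.

[11] G.M. Korpelevich, *An extragradient method for finding saddle points and for other problems*, Ekon. Mat. Metody, **12** (1976), 747–756.

[12] S. Reich, D.V. Thong, Q.L. Dong, X.H. Li and V.T. Dung, *New algorithms and convergence theorems for solving variational inequalities with non-Lipschitz mappings*, Numer. Algorithms, **87** (2021), 527–549.

[13] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

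[14] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409.

[15] T.-C. Yin and N. Shahzad, *Construction and analysis of iterative methods for solving fixed points and pseudomonotone variational inequalities*, U.P.B. Sci. Bull., Series A, **83(4)** (2021).

[16] H. Zhou, *Strong convergence of an explicit iterative algorithm for continuous pseudo-contractions in Banach spaces*, Nonlinear Anal., **70** (2009), 4039–4046.
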